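# A Hold-out Proof of the PAC Guarantees for Data-driven Abstractions of Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction of an unknown deterministic system can be assembled from the $\ell$-long words seen in $N$ independent, identically distributed (i.i.d.) output trajectories. Coppola, Peruffo and Mazo showed that, with high confidence, it reproduces a new trajectory over the sampling horizon with probability at least $1-\epsilon$. Under an assumption on the transients, a rescaled bound holds over the infinite horizon. Their argument rests on the scenario theorem of Garatti and Campi for consistent decision rules. We give a self-contained proof of that theorem and of both guarantees, with the same $\epsilon$. The probabilistic part is one application of Markov's inequality to an average of hold-out scores. It needs no duality, compression function, tie-breaking or permutation argument.

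## 1 Introduction

When no model of a system is available, its verification has to rely on recorded trajectories, and the resulting certificates are statistical. Coppola, Peruffo and Mazo [6] collect the words of length $\ell$ that occur in sampled output sequences and join them into a transition system. Their main result is a probably approximately correct (PAC) guarantee that this abstraction includes the behaviours of the concrete system. The error bound depends on the smallest number of sampled trajectories that together exhibit all the observed words.

Nearly all the difficulty lies in a theorem that [6] quotes from scenario theory [7]. The underlying optimisation problem is degenerate: trajectories repeat, and many different subfamilies exhibit the same words. The theorem is therefore needed in its general form, without a non-degeneracy assumption.

**Contributions.** We prove the quoted theorem [6, Theorem 1] from first principles, for i.i.d. samples and every consistent decision rule. We split the sample in all possible ways, compute a decision from one part, and test it on the other. A passed test scores the reciprocal of its probability of being passed, so the expected score is at most one. If the claimed bound fails, the average score is at least $1/\beta$, and this has probability at most $\beta$.

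We then derive the finite-horizon guarantee [6, Proposition 2]. We also derive the infinite-horizon guarantees [6, Propositions 3 and 4], which assume respectively a bound on the transients and a deterministic $\ell$-complete abstraction. The statements are those of [6, 7], and the contribution is the proof. No result from the literature is used in it.

**Related Work.** The original proofs of the scenario bound and of its version for sample compression [8, 4] pass through an optimisation problem over measures and its dual. The simplest earlier arguments known to us are two recent ones. Paccagnan and Tirlea [11] reprove the bound, and show it to be tight, for a *preferent compression*: a map that selects one subsample and keeps its selection when unselected points are deleted. Calafiore [3, Section 4.3] reduces a more general statement to one compression, considers that compression on smaller samples, and gives each sample size a share of $\beta$. We have seen these two proofs only in excerpts, and compare with their overall structure.

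Our arithmetic is the same as theirs. The weights $\beta/N$ go back to [4, 8], and the summands of equation (1) below occur as coefficients in [11]. What we remove is the compression. To apply a compression bound to an abstraction, one must choose among competing subfamilies, check that the choice is preferent, and compare the violation with the probability that the choice changes. Proving the bound as in [3] then requires following that choice across sample sizes. We sum over all subsamples, so nothing is chosen. The mean of the sum is bounded term by term, without reference to the complexity or to the consistency of the rule.

The ingredients have their own history. Treating omitted samples as a test set goes back to Littlestone and Warmuth [10], and is used in scenario theory in [5]. Training on supersets of a stable compression set is due to Bousquet et al. [1]; see also [9]. The term "successful" is taken from [2], which also dispenses with permutation invariance. Averaging non-negative statistics of mean at most one before applying Markov's inequality is standard for e-values [12], and is done over data splits in [13].

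## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, and $\mathcal Y^\ell$ for the words of length $\ell$ over a finite alphabet $\mathcal Y$. The sample size $N\ge1$ and the confidence parameter $\beta\in(0,1)$ are fixed. Negative powers of $0$ equal $+\infty$.

### 2.2 Scenario Theory Background

Let $\delta_1,\dots,\delta_N$ be independent *scenarios* with common law $\mathbb P$. Probability and expectation over this sample are denoted by $\mathbb P^N$ and $\mathbb E$. Each scenario $\delta$ specifies a subset $\Theta_\delta$ of a decision space $\Theta$, and we say that $\theta$ *accepts* $\delta$ if $\theta\in\Theta_\delta$.

A *decision rule* maps each finite list of scenarios, possibly empty, to a decision. For $J\subseteq[N]$, let $\theta_J$ be the decision computed from $(\delta_j)_{j\in J}$, and put $\theta_N^*=\theta_{[N]}$. As usual, the indicator of $\theta_J\in\Theta_\delta$ is taken to be jointly measurable in the sample and in $\delta$.

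**Definition 1 (Violation and complexity).** The *violation* of a decision is $V(\theta)=\mathbb P[\delta:\theta\notin\Theta_\delta]$. A *support set* is any $I\subseteq[N]$ with $\theta_I=\theta_N^*$. The *complexity* $s_N^*$ is the smallest size of a support set. $\square$

**Assumption 1 (Consistency).** For every sample and all $I\subseteq J\subseteq[N]$, we have $\theta_I=\theta_J$ if and only if $\theta_I$ accepts $\delta_i$ for all $i\in J\setminus I$.

This is the hypothesis of [7, 8], except that we do not require permutation invariance.

Set $\epsilon(N)=1$. For $0\le k<N$, let $\epsilon(k)\in(0,1)$ solve

$$
\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}\,\bigl(1-\epsilon(k)\bigr)^{m-N}=\frac1\beta. \tag{1}
$$

As $\epsilon(k)$ goes from $0$ to $1$, the left side increases continuously and strictly from a value at most $1$ to $+\infty$. The solution therefore exists and is unique. After clearing denominators, (1) is the polynomial equation of [7, 8], so $\epsilon(k)$ is the quantity written $\epsilon(k,\beta,N)$ in [6].

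**Theorem 1 (Garatti and Campi; [6, Theorem 1]).** *Let the scenarios be i.i.d. and let Assumption 1 hold. With probability at least $1-\beta$, every support set $I$ satisfies $V(\theta_N^*)\le\epsilon(|I|)$. In particular,*

$$
\mathbb P^N\bigl[V(\theta_N^*)\le\epsilon(s_N^*)\bigr]\ge1-\beta .
$$

> **Problem Statement.** Prove Theorem 1, and the guarantees of behavioural inclusion that rest on it, by elementary means and with no loss in $\epsilon$ or $\beta$.

## 3 Sampling and Hold-out Tests

*Proof of Theorem 1.* Call $J\subsetneq[N]$ *successful* if $\theta_J$ accepts every $\delta_i$ with $i\notin J$. Define its score as

$$
W_J=\begin{cases}\bigl(1-V(\theta_J)\bigr)^{|J|-N}&\text{if $J$ is successful,}\\[2pt] 0&\text{otherwise.}\end{cases}
$$

Given $(\delta_j)_{j\in J}$, the set $J$ is successful with probability $(1-V(\theta_J))^{N-|J|}$, by independence. The conditional mean of $W_J$ is thus $1$, or $0$ when $V(\theta_J)=1$. Hence the average score

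$$
W=\frac1N\sum_{m=0}^{N-1}\binom Nm^{-1}\sum_{|J|=m}W_J \tag{2}
$$

satisfies $\mathbb E[W]\le1$.

Suppose that $V(\theta_N^*)>\epsilon(k)$ for some support set $I$ of size $k$. Then $k<N$. By consistency, $\theta_I=\theta_N^*$ accepts every $\delta_i$ with $i\notin I$. By consistency again, each $J\supseteq I$ of size $m<N$ has $\theta_J=\theta_N^*$. Such a $J$ is therefore successful, and

$$
W_J\ge\bigl(1-\epsilon(k)\bigr)^{m-N}.
$$

Among the sets of size $m\ge k$, the fraction that contain $I$ is $\binom{N-k}{m-k}/\binom Nm=\binom mk/\binom Nk$. So $W$ is at least the left side of (1), which is $1/\beta$. By Markov's inequality, $\mathbb P^N[W\ge1/\beta]\le\beta$. $\square$

This is the whole probabilistic argument. The next two remarks are not needed later.

*Remark 1 (Other weights).* Let $\lambda_0,\dots,\lambda_N\ge0$ sum to $\beta$. In (2), give size $m$ the weight $\lambda_m/\beta$ instead of $1/N$, with $W_{[N]}=1$. The proof then applies to any thresholds such that

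$$
\sum_{m=k}^N\lambda_m\frac{\binom mk}{\binom Nk}\bigl(1-\epsilon(k)\bigr)^{m-N}\ge1\qquad\text{whenever }\epsilon(k)<1 .
$$

This includes the variant of (1) with $\lambda_m=\beta/(N+1)$.

*Remark 2 (Exchangeability is not needed).* Suppose the $\delta_i$ are independent with different laws, and let $V_i$ be the violation under the $i$-th law. Give a successful $J$ the score $\prod_{i\notin J}(1-V_i(\theta_J))^{-1}$, so that again $\mathbb E[W]\le1$. For a support set $I$ of size $k<N$, let $\overline V_I$ be the mean of $V_i(\theta_N^*)$ over $i\notin I$. By two applications of the arithmetic–geometric mean inequality, the mean score of the sets $J\supseteq I$ of size $m<N$ is at least

$$
\prod_{i\notin I}\bigl(1-V_i(\theta_N^*)\bigr)^{\frac{m-N}{N-k}}\ \ge\ \bigl(1-\overline V_I\bigr)^{m-N}.
$$

Hence, with probability at least $1-\beta$, all such $I$ satisfy $\overline V_I\le\epsilon(|I|)$.

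## 4 Data-driven Abstractions

### 4.1 Modelling Framework

Consider the system

$$
x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad x_0=x\sim\mathcal P,
$$

where $f:\mathcal D\to\mathcal D$ and $h:\mathcal D\to\mathcal Y$ are unknown measurable maps and $\mathcal Y$ is finite. That $f$ maps $\mathcal D$ into itself is the non-blocking assumption of [6]. Trajectories that leave $\mathcal D$ are treated in Appendix A.

Write $\mathcal B_T(x)=y_0\cdots y_{T-1}$ for the behaviour of length $T$ from $x$, and $\mathcal B_\infty(x)$ for the infinite one. The *window* at time $t$ is $w_t(x)=y_t\cdots y_{t+\ell-1}$. A word is *realisable* if it equals $w_t(x)$ for some $t$ and $x$.

Fix $H\ge\ell\ge1$, draw $x^1,\dots,x^N$ independently from $\mathcal P$, and observe $\mathcal B_H(x^i)$. The scenarios and the set of observed words are

$$
\delta_i=\{w_t(x^i):0\le t\le H-\ell\},\qquad \mathcal X_\ell^N=\bigcup_{i=1}^N\delta_i .
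$$

### 4.2 Abstractions via Transition Systems

**Definition 2 (Data-driven $\ell$-complete abstraction [6]).** Start with the state set $\mathcal X_\ell^N$. Transitions follow the *domino rule*: $y\sigma\to\sigma y'$ whenever both words are states, where $y,y'\in\mathcal Y$ and $\sigma\in\mathcal Y^{\ell-1}$. As long as some state $y\sigma$ has no successor, add all the words $\sigma y'$ as states. This *domino completion* terminates because $\mathcal Y^\ell$ is finite. Every state is initial and outputs its first letter. The resulting system is $\mathcal S_\ell^N$, and $\mathcal B_T(\mathcal S_\ell^N)$ is its set of output sequences of length $T\le\infty$. $\square$

**Lemma 1.** *Let $\ell\le T\le\infty$. If every window of $\mathcal B_T(x)$ is a state of $\mathcal S_\ell^N$, then $\mathcal B_T(x)\in\mathcal B_T(\mathcal S_\ell^N)$.*

*Proof.* Consecutive windows obey the domino rule, so they form a path whose output at time $t$ is $y_t$. This settles $T=\infty$. For finite $T$, continue the path from $w_{T-\ell}(x)$ for $\ell-1$ steps, which is possible since every state has a successor. Each step shifts the word by one letter, so these steps output $y_{T-\ell+1},\dots,y_{T-1}$. $\square$

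### 4.3 Finite-time Guarantees

Take $\theta_J=\bigcup_{j\in J}\delta_j$, and let a set of words $\theta$ accept $\delta$ when $\delta\subseteq\theta$. Assumption 1 holds, because adding sets leaves a union unchanged exactly when it already contains them.

The indicator vector of $\theta_N^*=\mathcal X_\ell^N$ is the solution of the scenario program of [6]. As there, $s_N^*$ is the least number of sampled trajectories that exhibit all the observed words. The violation is

$$
V(\theta_N^*)=\mathcal P\bigl[x:\ w_t(x)\notin\mathcal X_\ell^N\text{ for some }0\le t\le H-\ell\bigr]. \tag{3}
$$

**Proposition 1 ([6, Proposition 2]).** *For $N$ i.i.d. trajectories of length $H\ge\ell$,*

$$
\mathbb P^N\Bigl[\ \mathcal P\bigl[\mathcal B_H(x)\in\mathcal B_H(\mathcal S_\ell^N)\bigr]\ge1-\epsilon(s_N^*)\ \Bigr]\ge1-\beta .
$$

*Proof.* By Lemma 1 and (3), the inner probability is at least $1-V(\theta_N^*)$. Apply Theorem 1. $\square$

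*Example 1.* Let $\ell=2$ and $H=3$, and suppose we observe $aaa$, $aab$, $abb$, $bbb$. Then $\mathcal X_2^4=\{aa,ab,bb\}$. The smallest support sets are $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$, so $s_4^*=2$ although no single trajectory is indispensable. A compression must pick one of the three, compatibly with its picks on subsamples. In (2), the supersets of any one of them give the required lower bound, and the others only add non-negative terms. This is why degeneracy needs no separate treatment. $\square$

Since Theorem 1 holds for all support sets at once, $s_N^*$ may be replaced throughout by the size of any cover of the observed words by sampled trajectories, such as the greedy cover used in [6].

## 5 Infinite Behaviours

For $U\subseteq\mathcal Y^\ell$ and $0\le k\le\infty$, let

$$
\mu^k(U)=\mathcal P\bigl[x:\ w_t(x)\in U\text{ for some integer }0\le t\le k\bigr].
$$

This is the probability of visiting $S=\{x:w_0(x)\in U\}$ within $k$ steps, written $\mu_0^k(S)$ in [6]. These sets $S$ are exactly the unions of equivalence classes considered there.

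**Assumption 2 ([6, Assumption 1]).** For $k=H-\ell$, there is a number $\varphi(k)>0$ such that $\mu^k(U)\ge\varphi(k)\,\mu^\infty(U)$ for all $U\subseteq\mathcal Y^\ell$.

**Proposition 2 ([6, Proposition 3]).** *For $N$ i.i.d. trajectories of length $H\ge\ell$, under Assumption 2,*

$$
\mathbb P^N\Bigl[\ \mathcal P\bigl[\mathcal B_\infty(x)\in\mathcal B_\infty(\mathcal S_\ell^N)\bigr]\ge1-\frac{\epsilon(s_N^*)}{\varphi(H-\ell)}\ \Bigr]\ge1-\beta . \tag{4}
$$

*Proof.* Assumption 2 covers every $U$, so it applies to the random set $U=\mathcal Y^\ell\setminus\mathcal X_\ell^N$. By Lemma 1 and (3),

$$
\mathcal P\bigl[\mathcal B_\infty(x)\notin\mathcal B_\infty(\mathcal S_\ell^N)\bigr]\le\mu^\infty(U)\le\frac{\mu^{H-\ell}(U)}{\varphi(H-\ell)}=\frac{V(\theta_N^*)}{\varphi(H-\ell)} .
$$

Apply Theorem 1. $\square$

### 5.1 Systems with a Deterministic Abstraction

The exact $\ell$-complete abstraction has all the realisable words as states, with domino transitions. It is *deterministic* if each state has exactly one successor. This is the bisimulation case of [6]. We need one property of the domino completion.

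**Lemma 2.** *If $y\sigma$ is a state of $\mathcal S_\ell^N$ and $\sigma y'$ is the only realisable word beginning with $\sigma$, then $\sigma y'$ is a state of $\mathcal S_\ell^N$.*

*Proof.* The state $y\sigma$ has a successor. If that successor was observed, it is realisable and equals $\sigma y'$. Otherwise it was added together with all the words beginning with $\sigma$. $\square$

**Proposition 3.** *Suppose the exact $\ell$-complete abstraction is deterministic. For $N$ i.i.d. trajectories of any length $H\ge\ell$, the bound (4) holds with $1$ in place of $\varphi(H-\ell)$, without Assumption 2.*

*Proof.* By determinism and Lemma 2, if $w_t(x)$ is a state of $\mathcal S_\ell^N$, then so is $w_{t+1}(x)$. By Lemma 1, the infinite behaviour from $x$ is therefore included whenever $w_0(x)\in\mathcal X_\ell^N$. By (3), this has probability at least $1-V(\theta_N^*)$. Apply Theorem 1. $\square$

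This covers both cases of [6, Proposition 4] at once. The use of domino completion for this purpose is suggested at the end of the proof given there.

## 6 Conclusions

The scenario bound for consistent rules and i.i.d. samples follows from the first moment of one random variable, the average hold-out score (2). The polynomial equation defining $\epsilon$ states that the supersets of a support set alone bring this average to $1/\beta$. The finite-horizon guarantee of [6] then follows from the domino rule, as do the infinite-horizon guarantees under their respective assumptions. We have not revisited the verification of Assumption 2 for affine systems [6, Proposition 5], which is a separate question that does not involve the sample.

## References

[1] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

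[2] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

[3] G. C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[4] M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

[5] M. C. Campi, S. Garatti, and F. A. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control*, 63(12), 2018.

[6] R. Coppola, A. Peruffo, and M. Mazo Jr. Data-driven abstractions for verification of deterministic systems. arXiv:2211.01793.

[7] S. Garatti and M. C. Campi. The risk of making decisions from data through the lens of the scenario approach. *IFAC-PapersOnLine*, 54(7):607–612, 2021.

[8] S. Garatti and M. C. Campi. Non-convex scenario optimization. *Mathematical Programming*, 2024. doi:10.1007/s10107-024-02074-3.

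[9] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021.

[10] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[11] D. Paccagnan and M. Tirlea. Preferent compression bounds are tight. arXiv:2609.36030.

[12] V. Vovk and R. Wang. E-values: calibration, combination and applications. *Annals of Statistics*, 49(3), 2021.

[13] L. Wasserman, A. Ramdas, and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117(29), 2020.

## A Trajectories Leaving the Domain

Besides assuming a non-blocking system, [6] describes a convention under which a trajectory that leaves $\mathcal D$ emits a special symbol $y^\dagger$ from then on. Adding an absorbing state with output $y^\dagger$ brings this into the setting of Section 4.1, and Propositions 1–3 apply to the enlarged system.

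One point needs care. The visiting probabilities of [6] count only those times $t$ at which the trajectory is still in $\mathcal D$. Denote them by $\tilde\mu^k$. For $\ell\ge2$, Proposition 2 also holds when Assumption 2 is imposed on $\tilde\mu$ instead of $\mu$.

Indeed, for $U=\mathcal Y^\ell\setminus\mathcal X_\ell^N$ we have $\tilde\mu^{H-\ell}(U)\le V(\theta_N^*)$, and hence $\tilde\mu^\infty(U)\le V(\theta_N^*)/\varphi(H-\ell)$. It remains to show that $\mathcal B_\infty(x)$ is included whenever all its windows that start inside $\mathcal D$ were observed. If the trajectory stays in $\mathcal D$, this is Lemma 1. Otherwise, the last such window has the form $y(y^\dagger)^{\ell-1}$, and all later windows equal $(y^\dagger)^\ell$. The latter is the only realisable word beginning with $(y^\dagger)^{\ell-1}$. It is thus a state by Lemma 2, and Lemma 1 applies.

For $\ell=1$, one must either keep the non-blocking assumption or count the absorbing state in Assumption 2, since the statement is otherwise false. Take $H=1$, $N\ge2$, $h\equiv a$ on $\mathcal D$, and let every trajectory leave $\mathcal D$ in one step. Then $\tilde\mu^0=\tilde\mu^\infty$ and $\epsilon(s_N^*)=\epsilon(1)<1$. Yet the abstraction generates only $aaa\cdots$, which is not a behaviour of the system.
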